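\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\diff}{\mathrm{d}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Stable Features for Filtration Learning:\\ Exact Representation with Optimal Dimension and Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filtration learning for point clouds computes the weight of a point from that point and a feature vector of the whole cloud.
Nishikawa, Ike, and Yamanishi showed that any continuous weight function on clouds of at most $N$ points in $[0,1]^m$ can be approximated in this form, with no bound on the dimension or the stability of the feature.
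In this paper, we construct a single feature map that represents every continuous weight function exactly and is bi-Lipschitz for the Hausdorff distance.
For fixed $m$, it has dimension $O(N)$ and distortion $O(\sqrt N)$.
Both orders are optimal, even for approximate representation.
Additionally, we obtain dimension $O(mN\log (mN))$ and distortion $O(\sqrt N\log^4N)$ with absolute constants, which is optimal up to logarithmic factors in every ambient dimension.
The best published bounds known to us for such embeddings are superexponential in $N$.
\end{abstract}

\section{Introduction}

Persistent homology extracts global information from a point cloud, and the information it extracts depends on the filtration.
\citet{nishikawa2023} proposed to learn a weighted filtration, in which a point $x$ of a cloud $X$ receives a weight $f(X,x)$.
Their theoretical model computes this weight in two steps:
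\begin{itemize}
\item[(i)] summarize the cloud by a vector $\psi_1(X)\in\Real^K$;
\item[(ii)] apply a function $\psi_2$ to the concatenation of $\psi_1(X)$ and $x$.
\end{itemize}
Their main theorem states that every continuous $f$ can be approximated in this way, in mean square over $x$ and uniformly over $X$.
The dimension $K$ and the map $\psi_1$ depend on $f$ and on the accuracy, and the two maps are only known to be continuous.

This leaves two quantities undetermined.
One is the dimension $K$.
The other is the loss of stability: even if $f$ is $1$-Lipschitz, $\psi_1$ may send very different clouds to almost equal vectors, which $\psi_2$ must then tell apart.
In this paper, we determine the optimal order of both quantities and show that one map attains the two orders simultaneously.

\subsection{Contributions}

We consider clouds of at most $N$ points in $[0,1]^m$ with the Hausdorff distance.
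Our results are the following.
\begin{enumerate}
\item For fixed $m$, we construct a map $\psi_1$ with $K=O(N)$ through which every continuous $f$ factors exactly.
If $f$ is $1$-Lipschitz, the product of the Lipschitz constants of $\psi_1$ and $\psi_2$ is $O(\sqrt N)$.
\item For arbitrary $m$, we obtain $K=O(mN\log(mN))$ and a product $O(\sqrt N\log^4N)$, independent of $m$.
Already $K=124\,mN$ gives a product polynomial in $m$ and $N$.
\item We show that $K\ge mN$ and a product of at least $\sqrt N$ are necessary.
This holds for one fixed weight function, even if $\psi_1$ is adapted to it and we only ask for arbitrarily small mean square error.
\end{enumerate}

\subsection{Related work}

The dimension of permutation-invariant features has been studied since DeepSets \citep{zaheer2017,wagstaff2022}.
For multisets of $N$ points in $\Real^m$, $2mN+1$ continuous features suffice \citep{dymgortler} and $mN$ are necessary \citep{amir2023}.
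\citet{syed2026} used the Borsuk--Ulam theorem to bound the dimension needed for approximation, and our lower bound on $K$ is an argument of the same standard kind.
Sorting-based features are bi-Lipschitz for the matching distance \citep{balan2025}, with distortion roughly $N^2$ in dimension roughly $mN$ \citep{dym2025}.
These injective features of multisets are not continuous for the Hausdorff distance, because they distinguish $(x,x,y)$ from $(x,y,y)$.

For the Hausdorff distance, the Menger--N\"obeling and Tietze theorems give an exact representation with $K=2mN+1$, but no stability estimate.
\citet{kovalev2012} constructed a bi-Lipschitz embedding in dimension $2(N+1)^{m-1}\lfloor(\mathrm e-1)N!\rfloor$.
\citet{backurs2016} obtained an embedding into $\ell_\infty$ whose dimension and distortion are both $N^{O(N+m)}$, which gives bounds of the same form for the Euclidean norm.
These two results are the closest published ones that we know.
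The earlier embeddings of \citet{farach1999} have a dimension that depends on the ratio of the largest to the smallest distance, which is unbounded here.
Recently, \citet{kovalev2026} obtained Lipschitz retraction constants linear in $N$ for finite subset spaces, without a bound of this kind on the dimension.

We borrow several techniques: shifted grids \citep{ostrand1965,chan1998}, counting with nested nets \citep{harpeled2006}, and random projection of unions of subspaces, in particular of vectors supported on trees \citep{blumensath2009,baraniuk2010}.
The addresses in Appendix~\ref{app:fixed} adapt the snowflake embedding of \citet{assouad1983}.
The new point there is that the weights of the scales decrease only at scales where the cloud has structure, and do so in a way that is Lipschitz in the cloud.

\section{Background}

\subsection{Spaces of Point Clouds}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm, and $d_H$ and $h$ for the corresponding Hausdorff distances.
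Let
\[
\cX\coloneqq\{X\subset[0,1]^m\mid 1\le \#X\le N\}.
\]
This space is compact.
The empty cloud, if admitted, is isolated and can be sent to any unused vector.
A map $\psi$ from $\cX$ to a Euclidean space has \emph{distortion} at most $D$ if, after rescaling, $d_H(X,Y)\le|\psi(X)-\psi(Y)|\le D\,d_H(X,Y)$.

The letter $C$ denotes absolute constants, which may change from line to line.
We set $t_+=\max\{t,0\}$ and $\clip(t)=\min\{1,t_+\}$.
A set is \emph{$r$-separated} if its distinct points are at distance at least $r$ in the maximum norm.
We often use that maxima and minima of $\lambda$-Lipschitz functions are $\lambda$-Lipschitz, and that $X\mapsto\max_{x\in X}\varphi(x)$ is $\lambda$-Lipschitz for the Hausdorff distance when $\varphi$ is $\lambda$-Lipschitz.

\subsection{Shifted Grids}

For $n\ge1$ and $q=n+1$, let
\[
\Gamma_n\coloneqq\bigcup_{j=0}^{n}\Big(\Z^n+\frac jq(1,\dots,1)\Big),\qquad
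b_n(y)\coloneqq\clip\Big(8q\big(\tfrac12-\|y\|\big)-1\Big)\quad(y\in\Real^n).
\]
The function $b_n$ is $8q$-Lipschitz, equals $1$ if $\|y\|\le\frac12-\frac1{4q}$, and is positive only if $\|y\|<\frac12-\frac1{8q}$.
In particular, $b_n(y-c)>0$ for at most $q$ points $c\in\Gamma_n$.
Moreover,
\begin{equation}\label{eq:deep}
\text{for every $y\in\Real^n$ there is $c\in\Gamma_n$ with }\|y-c\|\le\tfrac12-\tfrac1{2q}.
\end{equation}
Indeed, each coordinate of $y$ is at distance less than $\frac1{2q}$ from $\Z+\frac12+\frac jq$ for at most one $j$, so the $n$ coordinates exclude at most $n$ of the $n+1$ grids.

\section{Proposed Framework}\label{sec:framework}

We construct $\psi_1$ in three steps.
First, we describe a cloud by infinitely many local features, of which few are nonzero.
Next, we move the nonzero features to slots chosen adaptively to the cloud.
Finally, we apply a linear map.

\subsection{Local Features}

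Let $Z\subset\Real^n$ be finite and nonempty, and put $q=n+1$ and $A=641q$.
A \emph{cube} is a pair $a=(k,c)\in\Z\times\Gamma_n$.
It has side $\ell=\ell_a=2^k$ and center $\ell c$.
For each of the $2n$ signed coordinate vectors $\be$, define
\begin{align*}
\varphi_{a,\be}(z)&\coloneqq\min\big\{(\ell+\langle\be,z-\ell c\rangle)_+,\ 2\ell\, b_n(z/\ell-c)\big\},\\
\chi_a(z)&\coloneqq2\ell\,\clip\big(\min\{\|z/\ell-c\|-1,\ A+1-\|z/\ell-c\|\}\big),\\
F_{a,\be}(Z)&\coloneqq\min\Big\{\max_{z\in Z}\varphi_{a,\be}(z),\ \max_{z\in Z}\chi_a(z)\Big\},
\qquad G_\be(Z)\coloneqq\max_{z\in Z}\langle\be,z\rangle .
\end{align*}
Then $0\le F_{a,\be}\le3\ell/2$, and $F_{a,\be}$ is $16q$-Lipschitz for $h$.
It is positive exactly when there are $z,\tilde z\in Z$ with $b_n(z/\ell-c)>0$ and $1<\|\tilde z/\ell-c\|<A+1$.
In this case we call $a$ \emph{active} for $Z$, and $(z,\tilde z)$ a \emph{witness} of $a$.
A witness satisfies
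\begin{equation}\label{eq:witness}
\ell/2<\|z-\tilde z\|<(A+2)\ell .
\end{equation}

\subsection{Moving Features to Slots}

Let $I$ be a set, whose elements we call \emph{slots}.
A \emph{gate array} $\beta$ assigns a number $\beta_{a,\iota}\in[0,1]$ to each cube $a$ and slot $\iota$, so that every $a$ has some $\iota$ with $\beta_{a,\iota}=1$.
We set
\[
S_{\iota,\be}(Z,\beta)\coloneqq\max_a\ \min\{F_{a,\be}(Z),\ 2\ell_a\beta_{a,\iota}\}.
\]
The following condition says that features large enough to matter do not share a slot.

\begin{definition}
The pairs $(Z,\beta)$ and $(Z',\beta')$ are \emph{compatible} if $\beta_{a,\iota}\beta'_{a',\iota}=0$ for all $\iota$ whenever $a\ne a'$, $a$ is active for $Z$, $a'$ is active for $Z'$, and $h(Z,Z')\le120\min\{\ell_a,\ell_{a'}\}$.
\end{definition}

We use two kinds of gates.
For fixed $m$, the slots are cells of a hyperbolic space, and the slots used by a cloud lie along a tree with $O(N)$ edges of bounded length.
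For large $m$, we work with many projections of the cloud to dimension $O(\log N)$, and the gates record continuous ranks of the scale and the position of a cube.

\subsection{Linear Compression}

We say that a subset of a Euclidean space has \emph{complexity} $(d,H)$ if it is covered by at most $\exp(H)$ linear subspaces of dimension at most $d$.
A random linear map reduces such a set to dimension $O(d+H)$ with bounded distortion.
The gates are designed to make $H$ small.
The first kind gives $H=O(N)$, because there are only exponentially many trees.
The second kind gives $H=O(mN\log(mN))$, because all the projections together depend piecewise linearly on $O(mN)$ parameters.

\section{Representation Ability of Weight Function}\label{sec:main}

The following theorem strengthens Theorem~4.1 of \citet{nishikawa2023}.
Its proof is given in Appendices~\ref{app:common}--\ref{app:final}.

\begin{theorem}\label{thm:main}
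There is an absolute constant $C$ with the following property.
For all $m,N\ge1$, there is a map $\psi_1\colon\cX\to\Real^K$ such that
\begin{equation}\label{eq:bilip}
d_H(X,Y)\le|\psi_1(X)-\psi_1(Y)|\le D\,d_H(X,Y)\qquad(X,Y\in\cX),
\end{equation}
with either of the following choices of parameters:
\begin{enumerate}
\item[(a)] $K\le(2m)^CN$ and $D=(2m)^C\sqrt N$;
\item[(b)] any integer $K\ge124\,mN$, and $D=C\sqrt N\,\log^4(2N)\,(2mN)^{CmN/K}$.
\end{enumerate}
For every continuous $f\colon\cX\times[0,1]^m\to\Real$, there is a continuous $\psi_2\colon\Real^{K+m}\to\Real$ such that
\[
f(X,x)=\psi_2(\psi_1(X),x)\qquad(X\in\cX,\ x\in[0,1]^m).
\]
If $f$ has a concave modulus of continuity $\omega$ for the metric $d_H(X,Y)+|x-y|$, then $\psi_2$ can be chosen with the same modulus for the metric $|z-z'|+|x-y|$.
\end{theorem}

In (b), the last factor is bounded once $K\ge mN\log(2mN)$.
If $f$ is $1$-Lipschitz, then so is $\psi_2$, and the product of the Lipschitz constants is at most $D$.

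The next theorem shows that (a) is optimal up to constant factors for fixed $m$, and that (b) is optimal up to logarithmic factors for all $m$.
It concerns the $1$-Lipschitz weight $f_0(X,x)=\min_{y\in X}|x-y|$, the distance-to-measure weight with one neighbor.
For continuous $\psi_1\colon\cX\to\Real^K$ and $\psi_2\colon\Real^{K+m}\to\Real$, let
\[
\mathcal E(\psi_1,\psi_2)\coloneqq\sup_{X\in\cX}\int_{[0,1]^m}\big(f_0(X,x)-\psi_2(\psi_1(X),x)\big)^2\,\diff x .
\]

\begin{theorem}\label{thm:lower}
For all $m,N\ge1$ and $0<\lambda<\sqrt N$, there is $\epsilon>0$ such that $\mathcal E(\psi_1,\psi_2)<\epsilon$ implies:
\begin{enumerate}
\item[(a)] $K\ge mN$;
\item[(b)] if $\psi_1$ is $\lambda_1$-Lipschitz and $\psi_2$ is $\lambda_2$-Lipschitz in its first argument, with $\lambda_1,\lambda_2>0$, then $\lambda_1\lambda_2>\lambda$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

We showed that the two-step form of a weight function loses no accuracy, and we determined its cost in dimension and stability.
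For clouds in a fixed Euclidean space, the dimension is of order $N$ and the loss in the Lipschitz constant is of order $\sqrt N$.
In arbitrary ambient dimension, the orders are $mN$ and $\sqrt N$ up to logarithmic factors.

\paragraph{Limitations and future work}
Our constants are large, and we have not tested the construction numerically.
Like the theorem of \citet{nishikawa2023}, our result concerns general maps $\psi_1$ and $\psi_2$.
It does not assert that $\psi_1$ is isometry-invariant or is realized by their distance-matrix network.
It also remains open whether $K=O(mN)$ and $D=O(\sqrt N)$ can hold together with constants independent of $m$.

\newpage
\appendix
\begin{center}{\bf\LARGE Appendix}\end{center}

\section{Properties of the framework}\label{app:common}

We first show that the local features detect the Hausdorff distance.

\begin{lemma}\label{lem:detect}
Let $Z,Z'\subset\Real^n$ be finite and nonempty, with $\rho=h(Z,Z')>0$.
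Then $\|G(Z)-G(Z')\|\ge\rho/2$, or $|F_{a,\be}(Z)-F_{a,\be}(Z')|\ge\rho/40$ for some $a$ and $\be$.
\end{lemma}

\begin{proof}
After exchanging $Z$ and $Z'$ if necessary, there is $x\in Z$ whose nearest point $y\in Z'$ satisfies $\|y-x\|=\rho$.
Choose $\be$ with $\langle\be,y-x\rangle=\rho$.
Among the points of $Z$ at distance greater than $\rho/4$ from $x$, let $\tilde x$ be a nearest one, and let $\delta=\|\tilde x-x\|$.
If there is no such point, then $G_\be(Z')-G_\be(Z)\ge3\rho/4$.

Suppose $\delta\le32q\rho$.
Take a power of two $\ell\in(\rho/20,\rho/10]$, and let $a$ be the cube of side $\ell$ given by \eqref{eq:deep} for $x/\ell$.
Then $2\le\|\tilde x/\ell-c\|\le A$, so $\chi_a(\tilde x)=2\ell$ and $F_{a,\be}(Z)\ge\ell/2>\rho/40$.
Every point where $\varphi_{a,\be}>0$ is within $\ell<\rho$ of $x$, so $F_{a,\be}(Z')=0$.

Suppose $\delta>32q\rho$.
Take a power of two $\ell\in(\delta/8,\delta/4]$ and choose $a$ in the same way.
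Since $\rho/\ell<\frac1{4q}$, we have $b_n(x/\ell-c)=b_n(y/\ell-c)=1$, and hence $\varphi_{a,\be}(y)=\varphi_{a,\be}(x)+\rho$.
A point $\tilde y\in Z'$ within $\rho$ of $\tilde x$ satisfies $3\le\|\tilde y/\ell-c\|\le9$, so $\chi_a(\tilde y)=2\ell$.
Thus $F_{a,\be}(Z')\ge\varphi_{a,\be}(x)+\rho$.
On the other hand, a point of $Z$ where $\varphi_{a,\be}>0$ is within $\ell<\delta$ of $x$, hence within $\rho/4$ of $x$.
Thus $F_{a,\be}(Z)\le\varphi_{a,\be}(x)+\rho/4$.
\end{proof}

Compatible gates preserve this property.

\begin{lemma}\label{lem:gates}
If $(Z,\beta)$ and $(Z',\beta')$ are compatible, then
\[
\max\big\{\|G(Z)-G(Z')\|,\ \|S(Z,\beta)-S(Z',\beta')\|\big\}\ge h(Z,Z')/80 .
\]
\end{lemma}

\begin{proof}
Let $\rho=h(Z,Z')>0$.
By Lemma~\ref{lem:detect} and symmetry, we may assume that $v\coloneqq F_{a,\be}(Z)\ge F_{a,\be}(Z')+\rho/40$.
Then $a$ is active for $Z$ and $\rho\le60\ell_a$.
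Choose $\iota$ with $\beta_{a,\iota}=1$, so that $S_{\iota,\be}(Z,\beta)\ge v$.
Consider the term of a cube $a'$ in the maximum defining $S_{\iota,\be}(Z',\beta')$.
If $a'=a$, it is at most $v-\rho/40$.
If $\ell_{a'}<\rho/120$, it is at most $\rho/80\le v-\rho/80$.
In all other cases it vanishes, because $a'$ is inactive for $Z'$ or by compatibility.
\end{proof}

Next, we count the scales and places at which a cloud has structure.

\begin{lemma}\label{lem:count}
Let $Z\subset\Real^n$ have at most $N$ points, and let $\lambda,L\ge1$ be integers.
For each $k\in L\Z$, let $E_k\subset Z$ be $2^{k-\lambda}$-separated, and suppose that each point of $E_k$ has a point of $Z$ at distance in $[2^{k-\lambda},2^{k+\lambda}]$.
Then
\[
\sum_k\#E_k\le2N\lceil(2\lambda+3)/L\rceil .
\]
Consequently, at most $Cq\log(2q)N$ cubes are active for $Z$.
\end{lemma}

\begin{proof}
Choose maximal $2^j$-separated subsets $Z_j\subset Z$ with $Z_{j+1}\subset Z_j$, starting from a singleton for large $j$.
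Fix $k$, and put $j=k-\lambda-1$ and $j'=k+\lambda+2$.
For $x\in E_k$ and its partner $\tilde x$, choose $z,\tilde z\in Z_j$ at distance less than $2^j$ from $x,\tilde x$, respectively.
The map $x\mapsto z$ is injective, and $0<\|z-\tilde z\|<2^{j'-1}$.
If $z\in Z_{j'}$, then $\tilde z\notin Z_{j'}$, and $z$ is the only point of $Z_{j'}$ at distance less than $2^{j'-1}$ from $\tilde z$.
Counting the cases $z\notin Z_{j'}$ and $z\in Z_{j'}$ separately gives $\#E_k\le2\,\#(Z_j\setminus Z_{j'})$.
The integers $k$ for which a given point lies in $Z_{k-\lambda-1}\setminus Z_{k+\lambda+2}$ form an interval of at most $2\lambda+3$ integers.
This proves the first claim.

Now fix one of the $q$ grids in $\Gamma_n$, and choose a witness for each active cube of that grid.
The first points of the witnesses of cubes of side $2^k$ are distinct and $2^k/(4q)$-separated.
By \eqref{eq:witness}, the first claim applies with $L=1$ and $\lambda=\lceil\log_2(A+2)\rceil$.
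\end{proof}

The last lemma of this section is a standard estimate for unions of subspaces.

\begin{lemma}\label{lem:project}
If a set has complexity $(d,H)$ with $d\ge1$, and $K\ge4d$, then some linear map to $\Real^K$ has distortion at most $C\exp(5H/K)$ on it.
\end{lemma}

\begin{proof}
The differences of points of the set lie in at most $\exp(2H)$ subspaces of dimension at most $K/2$.
Let $Q$ have $K$ rows and independent $N(0,1/K)$ entries.
On each subspace, its operator norm exceeds $2+t$ with probability at most $\exp(-Kt^2/2)$ \citep[Theorem~II.13]{davidson2001}.
Hence, with probability greater than $1/2$, all these norms are at most $\Lambda\coloneqq3+2\sqrt{H/K}$.

Let $\eta=\exp(-4H/K)/(100\Lambda)$.
In the unit sphere of each subspace, take an $\eta/(2\Lambda)$-net with at most $(5\Lambda/\eta)^{K/2}$ points.
For a unit vector $y$, the chi-square lower tail bound gives $\Pr(|Qy|\le\eta)\le(\mathrm e\eta^2)^{K/2}$.
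The probability that this happens at some net point is at most $\exp(2H)(5\mathrm e\Lambda\eta)^{K/2}<1/2$.
Thus some $Q$ satisfies $\eta|y|/2\le|Qy|\le\Lambda|y|$ on all the subspaces, and $2\Lambda/\eta\le C\exp(5H/K)$.
\end{proof}

\section{Gates for fixed ambient dimension}\label{app:fixed}

In this section $n=m$ and $q=m+1$.
Let $R$ be the least power of two with $R\ge2^{10}q^2$, and define integers $L,B,J$ by
\[
2^{L/2}=2^{10}R^2,\qquad B=2^{L+1}R^2,\qquad J=2qL .
\]
All of them are at most $(2m)^C$.
We identify $\Real^m$ with $\Real^m\times\{0\}\subset\Real^q$, and split $\Real^J$ into $L$ blocks of $2q$ coordinates.
For $\xi\in\Real^q$ and $j\in\Z$, let $v_j(\xi)\in\Real^J$ have the entries
\[
\Big(\cos\frac{\xi_\alpha}{R2^j},\ \sin\frac{\xi_\alpha}{R2^j}\Big)_{\alpha=1}^{q}
\]
in block $j\bmod L$, and zeros elsewhere.
With $g(t)=\clip(\min\{2t-1,B+1-t\})$, define
\[
\theta_j=\max_{x\in X}g\Big(\frac{\|x-\xi\|}{2^j}\Big),\qquad
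w_j=2^{-\frac12\sum_{i\ge j}\theta_i},\qquad
u_j=\sum_{i\ge j}(w_{i+1}-w_i)\,v_i(\xi),
\]
and put $\pi_j(X,\xi)=(u_j,w_j)$.
The sums are finite, since $\theta_i=0$ for large $i$.
Note that $w_j\le w_{j+1}\le\sqrt2\,w_j$, and that $g$ is $2$-Lipschitz and equals $1$ on $[1,B]$.

For a cube $a$, let $\xi_a=(\ell c,\ell)\in\Real^q$.
This point is at distance at least $\ell$ from $X$, so $\pi_j(X,\xi_a)$ takes the same value for all $j$ with $2^j\le\ell/B$.
We call this value $(u,w)$ the \emph{address} of $a$ for $X$.
We take $I=\Z\times\Gamma_J$ and define
\begin{equation}\label{eq:gate}
\beta_{a,(r,p)}(X)\coloneqq\clip\big(2-2|\log_2w+r|\big)\,b_J(2^ru-p).
\end{equation}
By \eqref{eq:deep}, this is a gate array.
Each cube has at most $2(J+1)$ nonzero gates, and a nonzero gate implies
\begin{equation}\label{eq:cell}
\tfrac12<2^rw<2,\qquad\|2^ru-p\|<\tfrac12 .
\end{equation}

We first bound the dependence of $\pi_k$ on its arguments.
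Primes denote the quantities associated with $(X',\xi')$.

\begin{lemma}\label{lem:compare}
If $\Delta\coloneqq h(X,X')+\|\xi-\xi'\|\le2^k$, then
\[
|\log_2(w_k/w'_k)|\le2\Delta/2^k,\qquad\|u_k-u'_k\|\le21\,w_k\Delta/2^k .
\]
Moreover, $X\mapsto2\ell_a\beta_{a,\iota}(X)$ is $CJB$-Lipschitz for $h$.
\end{lemma}

\begin{proof}
We have $|\theta_i-\theta'_i|\le2\Delta/2^i$, so $|\log_2(w_j/w_j')|\le2\Delta/2^j$ for all $j$.
Since $4^t-1\le3t$ on $[0,1]$, it follows that $|w_j-w_j'|\le3w_j\Delta/2^j$ for $j\ge k$.
The map $v_j$ is bounded by $1$ and is $2^{-j}$-Lipschitz.
Hence the $j$-th summands of $u_k$ and $u_k'$ differ by at most
\[
\Big(\sqrt2-1+\frac{3\sqrt2}2+3\Big)\frac{w_j\Delta}{2^j}\le6\cdot2^{-(j-k)/2}\,\frac{w_k\Delta}{2^k}.
\]
Summing over $j\ge k$ gives the bound on $u_k-u_k'$.

For the last claim, let $\rho=h(X,X')$.
If $\rho>\ell/B$, the claim follows from $0\le\beta\le1$.
Otherwise, we may assume by symmetry that $\beta_{a,\iota}(X)>0$, so that $2^rw<2$.
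The first part with $2^k=\ell/B$ shows that \eqref{eq:gate} changes by at most $(4+8(J+1)\cdot42)B\rho/\ell$.
\end{proof}

Next, we show that distinct active cubes have distant addresses.

\begin{lemma}\label{lem:separate}
For all $X,X'\in\cX$, the pairs $(X,\beta(X))$ and $(X',\beta(X'))$ are compatible.
\end{lemma}

\begin{proof}
Let $a\ne a'$ be active for $X$ and $X'$, respectively, with sides $\ell\ge\ell'$, and suppose that $\rho\coloneqq h(X,X')\le120\ell'$.
Put $\xi=\xi_a$, $\xi'=\xi_{a'}$, and $\delta=\|\xi-\xi'\|$.
If $\ell'<\ell$, then $\delta\ge\ell/2$.
If $\ell'=\ell$, the centers differ by a nonzero element of $(\ell/q)\Z^m$.
In both cases $\ell\le q\delta$, and so $\rho\le120q\delta$.

Let $(x,\tilde x)$ and $(y,\tilde y)$ be witnesses of $a$ and $a'$.
The set $\{x,\tilde x,y\}$ has diameter at least $\max\{\ell/2,\delta-2\ell\}\ge\delta/5$.
It lies within $\delta+(A+1)\ell\le643q^2\delta$ of both $\xi$ and $\xi'$.
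One of its points is therefore at distance at least $\delta/10$ from $\xi$, and $X$ has a point within $\rho$ of that one.
Since every point of $X$ is at distance at least $\ell\ge\rho/120$ from $\xi$, the distance of this point of $X$ from $\xi$ lies between
\[
\max\{\delta/10-\rho,\ \rho/120\}\ge\delta/1210\ge\delta/R
\qquad\text{and}\qquad763q^2\delta\le R\delta .
\]
The same argument applies to $X'$ and $\xi'$, since $\ell'\ge\rho/120$.
Choose $j$ with $R2^j\le\delta<2R2^j$.
By the definition of $B$, we obtain
\begin{equation}\label{eq:full}
\theta_i=\theta_i'=1\qquad(j-L\le i\le j).
\end{equation}

Let $W=\max\{w_j,w'_j\}$, and let $(u,w)$ and $(u',w')$ be the two addresses.
We estimate block $j\bmod L$ of $u-u'$, which consists of the summands with $i\equiv j\pmod L$.
\begin{itemize}
\item For $i=j$, take $\alpha$ with $|\xi_\alpha-\xi'_\alpha|=\delta$.
The corresponding two planar vectors have lengths $(\sqrt2-1)w_j$ and $(\sqrt2-1)w_j'$, and their angle lies in $[1,2)$.
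Their difference has maximum norm at least $(\sqrt2-1)W\sin(1)/\sqrt2>0.24W$.
\item For $i\ge j+L$, we apply Lemma~\ref{lem:compare} with $k=j+L$ and $\Delta\le(R+1)\delta\le4R^22^j$.
These summands contribute at most $21\cdot2^{L/2}W\cdot4R^22^{-L}<0.09W$.
\item By \eqref{eq:full}, the summands with $i\le j-L$ contribute at most $w_{j-L+1}+w'_{j-L+1}\le2\cdot2^{-(L-1)/2}W<0.01W$.
\end{itemize}
Thus $\|u-u'\|>W/8$, whereas $w,w'\le2^{-L/2}W$ by \eqref{eq:full}.
If both gates at a slot $(r,p)$ were nonzero, \eqref{eq:cell} would give $\|u-u'\|<2^{-r}<2w$, a contradiction.
\end{proof}

The following lemma is the reason why no factor $\log N$ appears in the dimension.
Say that $X$ \emph{uses} a slot $\iota$ if $\beta_{a,\iota}(X)>0$ for some cube $a$ active for $X$.

\begin{lemma}\label{lem:tree}
There is a family of at most $\exp((2m)^CN)$ subsets of $I$, each of size at most $(2m)^CN$, such that the slots used by any $X\in\cX$ lie in one of them.
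\end{lemma}

\begin{proof}
Give $\Real^J\times(0,\infty)$ the path metric $\dist$ with length element $\max\{\|\diff u\|,|\diff w|\}/w$.
A horizontal segment followed by a vertical one shows that
\[
\dist\big((u,w),(u',w')\big)\le\|u-u'\|/w+|\log(w/w')| .
\]
Conversely, integration along paths shows that distance at most $s$ implies $|\log(w/w')|\le s$ and $\|u-u'\|\le w\,\mathrm e^s$.
Identify the slot $(r,p)$ with the point $(2^{-r}p,2^{-r})$.
For $s\ge1$, a ball of radius $s$ then contains at most
\begin{equation}\label{eq:ball}
(3s+1)(J+1)(2\mathrm e^{2s}+1)^J\le\exp(CJs)
\end{equation}
slots.
Any slot satisfying \eqref{eq:cell} is within distance $2$ of $(u,w)$, and every $(u,w)$ has such a slot.
From the definitions and Lemma~\ref{lem:compare}, we also have:
\begin{enumerate}
\item[(1)] $\pi_k(X,\xi)$ is within $1$ of $\pi_{k+1}(X,\xi)$, and equals it if $\theta_k=0$;
\item[(2)] $\pi_k(X,\xi)$ is within $23$ of $\pi_k(X,\xi')$ if $\|\xi-\xi'\|\le2^k$.
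\end{enumerate}

Fix $X$.
Let $E_k$ be a maximal $2^k$-separated subset of the points $x\in X$ for which $\theta_k>0$ at $\xi=x$.
Lemma~\ref{lem:count}, applied to all $k\in\Z$ with $\lambda=1+\log_2B$, gives $\sum_k\#E_k\le CN\log B$.
For each $x\in E_k$, place a node of level $k$ at $\pi_k(X,x)$.
Place a root of level $\infty$ at $(0,1)$.

For every $x\in X$ and $k\in\Z$, the point $\pi_k(X,x)$ is within $23$ of a node of level at least $k$.
Indeed, if $\theta_i=0$ for all $i\ge k$, it equals the root.
Otherwise, it equals $\pi_i(X,x)$ for the least $i\ge k$ with $\theta_i>0$, and we use (2) and the maximality of $E_i$.
Combining this with (1), we can join each node other than the root to a node of higher level within distance $24$.
This produces a tree.

Let $a$ be an active cube of side $2^k$ with witness $(x,\tilde x)$.
Its address is within $\log_2B$ of $\pi_k(X,\xi_a)$ by (1), and $\|\xi_a-x\|=2^k$.
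Hence the address is within $\log_2B+46$ of a node.
Attach to that node a leaf for each slot with a nonzero gate at $a$.
Finally, move each original node to a slot within distance $2$, leaving the root at the slot $(0,0)$.

We have obtained a rooted tree labeled by slots, whose labels include all the slots used by $X$.
By Lemma~\ref{lem:count}, it has at most $V$ vertices, where $V\le(2m)^CN$ does not depend on $X$.
Adjacent labels are within $s=\log_2B+50$ of each other.
There are at most $4^V$ ordered rooted trees with at most $V$ vertices, and by \eqref{eq:ball} each has at most $\exp(CJsV)$ such labelings.
\end{proof}

\section{Gates for arbitrary ambient dimension}\label{app:high}

In this section $n=\lceil16\log(8N^2)\rceil$ and $q=n+1$.
A matrix $P\in\{\pm1\}^{n\times m}$ is \emph{faithful} on a set if $\|P(x-y)\|\ge|x-y|/2$ for all points $x,y$ of the set.
For $X,X'\in\cX$, pair each point of either cloud with a Euclidean nearest point of the other.
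Let $\rho_P$ be the maximum of $\|P(x-x')\|$ over these at most $2N$ pairs, so that $h(PX,PX')\le\rho_P$.

\begin{lemma}\label{lem:matrices}
There are $P_1,\dots,P_T\in\{\pm1\}^{n\times m}$, with $T\le(2mN)^C$, such that for all $X,X'\in\cX$, at least half of them are faithful on $X\cup X'$, and $\frac1T\sum_{i}\rho_{P_i}^2\le q\,d_H(X,X')^2$.
\end{lemma}

\begin{proof}
For $|v|=1$, let $f_1(P,v)=\clip(3-4\|Pv\|)$ and $f_2(P,v)=(\|Pv\|^2-n)_+$.
Take $P$ uniformly at random.
Each entry of $Pv$ has second moment $1$ and fourth moment at most $3$.
By the Paley--Zygmund inequality, its absolute value is at least $3/4$ with probability at least $1/16$.
Thus $\mathbb Ef_1\le \mathrm e^{-n/16}\le1/(8N^2)$.
Hoeffding's inequality gives $\mathbb Ef_2\le\int_n^\infty2n\,\mathrm e^{-s/2}\diff s\le1/(8N^2)$.

Both functions take values in $[0,m]$ and are $4m$-Lipschitz in $v$.
Apply Hoeffding's inequality to $T$ independent matrices, with deviation $1/(16N^2)$, on a $1/(64mN^2)$-net of the sphere.
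For some $T\le Cm^3N^4\log(2mN)$, we obtain matrices for which the averages of $f_1$ and $f_2$ are at most $1/(4N^2)$ at every unit vector.
The first claim follows because $X\cup X'$ has fewer than $2N^2$ unordered pairs.
The second follows from $\rho_P^2\le d_H(X,X')^2\,(n+\sum_vf_2(P,v))$, where $v$ runs over the directions of the nonzero differences defining $\rho_P$.
\end{proof}

We now define the gates.
Let $M=2^L$ be the least power of two with $M\ge2^{20}mq^2N^2$.
Then $M\le(2mN)^C$.
With $\tilde g(t)=4\clip(\min\{2Mt-1,\,2-t/M^2\})$, which equals $4$ on $[1/M,M^2]$, put
\[
\sigma_j(X)\coloneqq\sum_{i\ge j+3}\ \max_{x,y\in X}\tilde g\big(\|x-y\|/M^i\big).
\]
Fix $P$ among $P_1,\dots,P_T$.
For a cube $a=(k,c)$ in $\Real^n$, define $t(a,X)=(t_0,\dots,t_n)$ by $t_0=\sigma_{\lfloor k/L\rfloor}(X)$ and
\[
t_\alpha=\frac1{M\ell}\operatorname{Leb}\big\{s\le\ell c_\alpha\ \big|\ |s-(Px)_\alpha|\le10M\ell\text{ for some }x\in X\big\}\qquad(1\le\alpha\le n).
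\]
Each pair of points contributes to at most four terms of $\sigma_j$, so $t(a,X)\in[0,M]^{n+1}$ for $X\in\cX$.
The $i$-th term of $\sigma_j$ is $16M^{1-i}$-Lipschitz.
Also, moving the center of an interval by $\rho$ uncovers a length of at most $\rho$.
Hence, for clouds of at most $2N$ points,
\begin{equation}\label{eq:drift}
\|t(a,X)-t(a,X')\|\le\frac{32N}{M\ell}\big(d_H(X,X')+h(PX,PX')\big).
\end{equation}

Let $\kappa(a)=(k\bmod3L,\ c\bmod4M\Z^n)$.
The slots are the pairs $(\kappa,p)$, where $\kappa$ is such a residue class and $p\in\Gamma_{n+1}\cap[-1,M+1]^{n+1}$.
Define the gate array
\[
\beta^P_{a,(\kappa,p)}(X)\coloneqq\mathbf 1[\kappa(a)=\kappa]\ b_{n+1}\big(t(a,X)-p\big).
\]
A projection can bring distant points close together and create features at scales that do not occur in $X$.
We remove those features by subtracting a threshold from every coordinate of $S$:
\begin{align*}
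\tau_P(X)&\coloneqq\max_{x,y\in X}\big(\|x-y\|-2\|P(x-y)\|\big)\ge0,\\
\Phi_P(X)&\coloneqq\Big(G(PX),\ \big(S(PX,\beta^P(X))-\tau_P(X)\big)_+\Big),
\qquad\Phi\coloneqq T^{-1/2}(\Phi_{P_1},\dots,\Phi_{P_T}).
\end{align*}

\begin{lemma}\label{lem:highdist}
The map $\Phi$ has distortion at most $C\sqrt N\log^4(2N)$.
\end{lemma}

\begin{proof}
Let $X,X'\in\cX$ and write $d_H=d_H(X,X')$.
By \eqref{eq:drift}, each $2\ell_a\beta^P_{a,\iota}$ changes by at most $d_H+\rho_P$ between $X$ and $X'$.
Each $F_{a,\be}$ changes by at most $16q\rho_P$, and $\tau_P$ by at most $2d_H+4\rho_P$.
Hence $\|\Phi_P(X)-\Phi_P(X')\|\le Cq(d_H+\rho_P)$.
Each cube has $2n$ features and at most $n+2$ nonzero gates, so $\Phi_P(X)$ has at most $Cq^4N$ nonzero coordinates by Lemma~\ref{lem:count}.
Lemma~\ref{lem:matrices} now gives $|\Phi(X)-\Phi(X')|\le Cq^{7/2}\sqrt N\,d_H$.

For the lower bound, let $P$ be faithful on $U=X\cup X'$.
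Then $\tau_P(X)=\tau_P(X')=0$, and $\rho\coloneqq h(PX,PX')\ge d_H/2$.
We check compatibility.
Let $a=(k,c)$ and $a'=(k',c')$ be distinct cubes, active for $PX$ and $PX'$ respectively, with $\kappa(a)=\kappa(a')$ and $\rho\le120\min\{\ell,\ell'\}$.
We claim that $\|t(a,U)-t(a',U)\|\ge4$.
By symmetry, there are two cases.
\begin{itemize}
\item Suppose that $k=k'$ and $c'_\alpha\ge c_\alpha+4M$ for some $\alpha$.
Since $a$ is active, some $x\in U$ has $|(Px)_\alpha-\ell c_\alpha|<\ell/2$.
The interval $(\ell c_\alpha,\ell c_\alpha+4M\ell]$ is therefore counted in $t_\alpha(a',U)$ and not in $t_\alpha(a,U)$.
\item Suppose that $k'\ge k+3L$, and let $j=\lfloor k/L\rfloor$ and $j'=\lfloor k'/L\rfloor\ge j+3$.
By \eqref{eq:witness} and faithfulness, a witness $(Px,P\tilde x)$ of $a'$ satisfies $\ell'/(2m)\le\|x-\tilde x\|\le2(A+2)\ell'$.
Hence $\tilde g(\|x-\tilde x\|/M^{j'})=4$, and $\sigma_j(U)-\sigma_{j'}(U)\ge4$.
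\end{itemize}
By \eqref{eq:drift}, both $\|t(a,X)-t(a,U)\|$ and $\|t(a',X')-t(a',U)\|$ are at most $32N\cdot360/M\le1$.
Thus $\|t(a,X)-t(a',X')\|\ge2$, and no slot has both gates nonzero.

Lemma~\ref{lem:gates} gives $\|\Phi_P(X)-\Phi_P(X')\|\ge d_H/160$.
This holds for at least half of the matrices, so $|\Phi(X)-\Phi(X')|\ge d_H/(160\sqrt2)$.
\end{proof}

It remains to bound the complexity of all $T$ components together.
Here we use that the matrices have integer entries.

\begin{lemma}\label{lem:pieces}
The set $\Phi(\cX)$ has complexity $(31mN,\ CmN\log(2mN))$.
\end{lemma}

\begin{proof}
We first attach a parameter vector to each $X\in\cX$.
For $j\in\Z$, consider the points of $X$ that have a point of $X$ at maximum-norm distance in $[M^{j-1},M^{j+2}]$.
Let $E_j$ be a maximal $M^j$-separated subset of them.
Lemma~\ref{lem:count} with $\lambda=2L$ gives $\sum_j\#E_j\le10N$.
Call each pair $(j,x_0)$ with $x_0\in E_j$ a \emph{window}, and associate with it
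\[
r=M^j,\qquad z\in4M^2r\Z^m\text{ with }\|z-x_0\|\le4M^2r,\qquad s=r\,\sigma_j(X).
\]
Let $\zeta$ list $N$ points forming $X$, with repetitions if necessary, and the triples $(r,z,s)$ of all windows.
It has at most $mN+10N(m+2)\le31mN$ entries.
Fix the number of windows and the residue $j\bmod3$ of each.
There are at most $\exp(CN)$ choices of these data.

Next, we list the cubes that can affect $\Phi_P(X)$.
The \emph{candidates} of a window are the cubes with
\[
\text{side }\ell=2^\gamma r,\qquad\text{center }Pz+\ell\bar c\qquad(0\le\gamma<L,\ \bar c\in\Gamma_n,\ \|\bar c\|\le M^3).
\]
Since $Pz/\ell\in4M\Z^n$, these are indeed cubes, and their class $\kappa$ is determined by $j\bmod3$, $\gamma$, and $\bar c$.

Suppose that $F_{a,\be}(PX)>\tau_P(X)$, where $a=(k,c)$, and let $j=\lfloor k/L\rfloor$.
Then $a$ has a witness $(Px,P\tilde x)$, and $\tau_P(X)<3\ell/2$.
By \eqref{eq:witness} and the definition of $\tau_P$,
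\[
M^{j-1}\le\ell/(2m)\le\|x-\tilde x\|\le2(A+2)\ell+3\ell/2\le M^{j+2}.
\]
So $x$ is within $r=M^j$ of a point of $E_j$.
For that window, $\|c-Pz/\ell\|\le\frac12+5mM^2\le M^3$, and hence $a$ is a candidate.
It follows that $\Phi_P(X)$ is unchanged if the maximum defining $S$ is restricted to candidates, with an empty maximum read as $0$.

Finally, we count linear pieces.
The side $\ell$ of a candidate and each coordinate $\ell c_\alpha$ of its center are linear forms in $\zeta$.
Such a form is specified by $P$, a window, $\gamma$, $\alpha$, and the single number $\bar c_\alpha$, so there are at most $(2mN)^C$ of them.
Fix the ordering, including ties, of the values of all the forms $\ell c_\alpha$ and $(Px)_\alpha\pm10M\ell$.
For $\alpha\ge1$, the quantity $M\ell t_\alpha$ is then a fixed sum of differences of these forms.
Also, $\ell t_0=2^\gamma s$.
Thus every $\ell t_\alpha$ is a linear form in $\zeta$.

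Now expand the maximum norms and the clipping in the definitions.
Every coordinate of the restricted $S$ is a fixed expression in maxima and minima of forms
\[
\mu\ell+\nu\big((Px)_\alpha-\ell c_\alpha\big)\qquad\text{and}\qquad\mu\ell+\nu\big(\ell t_\alpha-\ell p_\alpha\big),
\]
where $(\mu,\nu)$ ranges over a list of at most $C$ pairs depending only on $n$.
Likewise, $G(PX)$ and $\tau_P(X)$ are such expressions in the forms $\pm(Px)_\alpha$ and $\pm(x-y)_{\alpha'}\pm2(P(x-y))_\alpha$.
Each form involves at most one coordinate of $\bar c$ and one of $p$.
Therefore these forms, the zero form, and their pairwise differences number at most $(2mN)^C$ over all the matrices.
Once the ordering of their values is also fixed, $\Phi(X)$ is a fixed linear function of $\zeta$.

An arrangement of $Q$ hyperplanes in $\Real^d$ has at most $(2Q+1)^d$ faces.
Each of the two orderings therefore has at most $(2mN)^{CmN}$ possibilities.
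The images of the resulting linear maps cover $\Phi(\cX)$ and have dimension at most $31mN$.
\end{proof}

\section{Proofs of the theorems in Section~\ref{sec:main}}\label{app:final}

We now combine the preceding lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), let $\Psi(X)=(G(X),S(X,\beta(X)))$, with the gates \eqref{eq:gate}.
Lemmas~\ref{lem:gates}, \ref{lem:compare}, and~\ref{lem:separate} give
\[
\frac{d_H(X,Y)}{80\sqrt m}\le\|\Psi(X)-\Psi(Y)\|\le(2m)^Cd_H(X,Y).
\]
By Lemma~\ref{lem:tree}, only finitely many coordinates are ever nonzero, and each $\Psi(X)$ has at most $(2m)^CN$ nonzero coordinates.
Hence $\Psi$ has Euclidean distortion at most $(2m)^C\sqrt N$.
The same lemma shows that $\Psi(\cX)$ has complexity $(d,H)$ with $d,H\le(2m)^CN$.
We apply Lemma~\ref{lem:project} with $K=\lceil4d+H\rceil$ and rescale to obtain \eqref{eq:bilip}.

For (b), we apply Lemma~\ref{lem:project} to $\Phi(\cX)$, using Lemmas~\ref{lem:highdist} and~\ref{lem:pieces}, and rescale.

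Now let $f$ be continuous.
Its domain is compact, so it has a continuous, nondecreasing, concave modulus of continuity $\omega$ with $\omega(0)=0$.
Following \citet{mcshane1934}, define
\[
\psi_2(z,x)\coloneqq\min_{Y\in\cX,\ y\in[0,1]^m}\Big\{f(Y,y)+\omega\big(|z-\psi_1(Y)|+|x-y|\big)\Big\}.
\]
Since $\omega$ is subadditive, $\psi_2$ has modulus $\omega$.
For $z=\psi_1(X)$ and $x\in[0,1]^m$, the lower bound in \eqref{eq:bilip} shows that every term is at least $f(X,x)$.
Equality holds at $(Y,y)=(X,x)$.
\end{proof}

Finally, we prove the lower bounds, by restricting to clouds whose points move independently.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $p_1,\dots,p_N$ and $r>0$ so that the Euclidean balls of radius $r$ about the $p_j$ lie in $[0,1]^m$, and $|p_i-p_j|\ge4r$ for $i\ne j$.
For $v=(v_1,\dots,v_N)$ with $|v_j|\le r$, let $X(v)=\{p_j+v_j\}_{j=1}^N$.
Then
\begin{equation}\label{eq:cube}
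d_H(X(v),X(v'))=\max_j|v_j-v_j'| .
\end{equation}
We also use that $d_H(X,Y)=\max_{x\in[0,1]^m}|f_0(X,x)-f_0(Y,x)|$.

(a) On the sphere $|v|=r$ in $\Real^{mN}$, the $L^2$ distance between $f_0(X(v),\cdot)$ and $f_0(X(-v),\cdot)$ is continuous and positive.
Let $\gamma>0$ be its minimum.
If $K<mN$, the Borsuk--Ulam theorem gives a point $v$ of the sphere with $\psi_1(X(v))=\psi_1(X(-v))$.
The triangle inequality then yields $\mathcal E(\psi_1,\psi_2)\ge\gamma^2/4$.

(b) Suppose that there are pairs $(\psi_1^i,\psi_2^i)$, of arbitrary dimensions, with $\mathcal E\to0$ and $\lambda_1\lambda_2\le\lambda$.
After rescaling, we may assume that $\lambda_2=1$.
By the Arzel\`a--Ascoli theorem, a subsequence of the functions $|\psi_1^i(X)-\psi_1^i(Y)|$ converges to a pseudometric $\delta\le\lambda d_H$.
The corresponding Gram kernels, based at a fixed cloud, converge to a positive semidefinite kernel.
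Hence $\delta(X,Y)=|\Theta(X)-\Theta(Y)|$ for some map $\Theta$ into a Hilbert space.

For fixed $X$ and $Y$, take the $L^2$ limit in the inequality
\[
|\psi_2^i(\psi^i_1(X),x)-\psi_2^i(\psi_1^i(Y),x)|\le|\psi_1^i(X)-\psi_1^i(Y)|.
\]
We obtain $|f_0(X,x)-f_0(Y,x)|\le\delta(X,Y)$ for almost every $x$, and then for every $x$ by continuity.
Thus $d_H\le\delta\le\lambda d_H$.

Restrict to $v_j=(t_j,0,\dots,0)$ with $t\in(-r,r)^N$.
By Rademacher's theorem for Hilbert-valued maps, $t\mapsto\Theta(X(v))$ is differentiable at some point.
By \eqref{eq:cube}, its derivative $Q$ there satisfies $\|t\|\le|Qt|\le\lambda\|t\|$ for all $t\in\Real^N$.
Averaging over sign vectors $\varsigma\in\{\pm1\}^N$ gives
\[
N\le\sum_{j=1}^N|Q\be_j|^2=\mathbb E\,|Q\varsigma|^2\le\lambda^2,
\]
where $\be_1,\dots,\be_N$ is the standard basis.
This contradicts $\lambda<\sqrt N$.
\end{proof}

\end{document}
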